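Claude

*Autonomous unpublished manuscript*

Discrete Optimization

# Recursive partitioning into pieces of bounded complexity cannot solve the pallet loading problem

**Abstract**

The Pallet Loading Problem (PLP) asks for the largest number of identical rectangular boxes that fit orthogonally in a rectangular pallet. Its most successful methods divide the pallet recursively into simple pieces, and Lins, Lins and Morabito conjectured in 2003 that rectangles and L-shapes always suffice. We disprove this conjecture and show that no bound on the complexity of the pieces can replace it. For every K, we give explicit instances in which no optimal placement can be obtained by repeated division into two pieces, each a union of at most K disjoint rectangles. Along an infinite family of instances with optimal value N, the required K exceeds N^(1/6)/160 − 2, which is exponential in the length of the input. In particular, every heuristic that recursively divides rectangles into a bounded number of rectangles loses at least one box on some instance, at any depth of recursion. The proof combines a new placement, which has a two-dimensional array of unit holes, with a signed count of boxes that assigns a cost to every long straight cut.

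*Keywords:* Packing; Pallet loading; L-approach; Non-guillotine patterns

---

An instance (X, Y, a, b) of the Pallet Loading Problem (PLP) consists of an X × Y pallet and an a × b box, where X ≥ Y and a ≥ b are positive integers. A placement is a set of non-overlapping copies of the box inside the pallet, each in one of the two axis-parallel orientations. The largest number of boxes in a placement is N(X, Y, a, b).

Progress on PLP has come largely from enlarging the family of patterns searched. Martins and Dell (2008) solve all 3,080,730 equivalence classes with an area ratio below 101. Their G5-heuristic, built on five-block patterns, is optimal for all but 59 classes. Eight-block patterns solve 54 of these, and an exact search solves the last five. Each enlargement leaves fewer exceptions, and it is natural to ask whether the process ends. Lins et al. (2003) conjecture that it does: their L-approach, which recurses on rectangular and L-shaped pieces, should always be optimal.

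This paper shows that the process does not end. For every K there are instances in which no optimal placement can be taken apart, by repeated division in two, using only pieces made of at most K rectangles (Theorem 3). The case K = 2 disproves the conjecture. The instances are given by formulas, and the proofs do not rely on computer search.

## 1. Block, cut, K-piece, and K-pattern

All rectangles are axis-parallel and half-open, of the form [x, x′) × [y, y′). Following Martins and Dell (2008), an *H-box* has its side of length a horizontal and a *V-box* has it vertical. Here an *H-block* (*V-block*) is a possibly empty rectangle completely filled by a grid of H-boxes (V-boxes). The uncovered part of the pallet is the *waste*. A *cut* is a horizontal or vertical segment that meets the interior of no box. It need not reach the sides of the pallet.

A set S of boxes in a placement is a *K-piece* if some union of at most K disjoint rectangles contains the boxes of S and is disjoint from all other boxes. The union need not be connected.

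A placement is a *K-pattern* if its set of boxes can be divided into two nonempty parts, each part divided again, and so on down to single boxes, in such a way that every set produced is a K-piece. The depth of the recursion is unrestricted.

We may assume that all boxes, and all rectangles defining K-pieces, have integer coordinates. To see this, round every coordinate up. The unit square with lower left corner (i, j) lies in a rounded rectangle exactly when the point (i, j) lies in the original rectangle. Rounding therefore preserves unions, containment, and disjointness. It also preserves the dimensions of the boxes and of the pallet.

## 2. Recursive PLP methods

Guillotine patterns are 1-patterns. More generally, suppose a method divides a rectangle into at most K rectangles, recurses, and ends with H-blocks and V-blocks. It produces K-patterns, because the rectangles of each division can be detached one at a time.

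The *1st-order patterns* of Arenales and Morabito (1995) use guillotine cuts and divisions into four rectangles around a fifth. They are 2-patterns, because removing two adjacent outer rectangles leaves an L-shape. They include the placements of the G4-heuristic (Scheithauer and Terno, 1996), the heuristic of Morabito and Morales (1998), and the hollow block and G5 heuristics of Martins and Dell (2008). The higher-order non-guillotine (HONG) heuristics of Martins and Dell produce 8-patterns.

The L-approach (Lins et al., 2003) divides a rectangle or an L-shape into two pieces of the same kinds, so it produces 2-patterns. Birgin et al. (2010) combine it with the recursive five-block heuristic and find no counterexample to the conjecture in extensive tests. Birgin et al. (2012) extend the method to the unconstrained two-dimensional knapsack problem, which allows items of different sizes. Queiroz et al. (2015) give an instance of that more general problem on which the L-approach fails. This is the closest earlier result we know. To our knowledge, the conjecture for PLP itself has remained open.

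We use three earlier ideas. Section 5 is inspired by the diagonal patterns of Nelissen (1993) and the hollow blocks of Martins and Dell (2008), in which holes form a chain along a diagonal. Section 6 uses the residue count behind the bound of Barnes (1979). Section 7 uses additive functions of rectangles in product form, which go back to Dehn (1903); see also Wagon (1987).

## 3. A family of instances

For the rest of the paper, k is a positive integer and

$$k\equiv 2 \pmod 4,\qquad b\ge k^2+3 \text{ is odd},\qquad a=b+2 .$$

Define the integers

$$A=\frac{(k+3)b+k^2+1}{2},\qquad B=\frac{(k+3)a+k^2+1}{2},$$

which satisfy aA − bB = k² + 1. The instance 𝒫(k, b) is (X, Y, a, b), where

$$X=aA-1=bB+k^2,\qquad Y=bB+1=aA-k^2. \tag{1}$$

The pallet is one unit too short for an A × B grid of H-boxes. Its area is

$$XY=ab\,AB+k^2. \tag{2}$$

Because k² < ab, at most AB boxes fit.

We measure long distances in units of λ = ab/2. We have X = (k+3)λ + (k²+1)a/2 − 1 and Y = (k+3)λ + (k²+1)b/2 + 1, so

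$$(k+3)\lambda<Y<X<(k+4)\lambda. \tag{3}$$

## 4. Arrays of cells

Our placement is an array of rectangular cells in which each row has its own vertical dividers and each column has its own horizontal dividers. The following lemma reduces the absence of overlaps to a sign condition.

**Lemma 1.** *For each j = 0, …, m let x⁻ = x₀,ⱼ ≤ x₁,ⱼ ≤ … ≤ xₘ₊₁,ⱼ = x⁺. For each i = 0, …, m let y⁻ = yᵢ,₀ ≤ yᵢ,₁ ≤ … ≤ yᵢ,ₘ₊₁ = y⁺. Define the cells*

$$C_{ij}=[x_{i,j},x_{i+1,j})\times[y_{i,j},y_{i,j+1}),\qquad 0\le i,j\le m,$$

*and, for each junction (i, j) with 1 ≤ i, j ≤ m, the offsets*

$$\delta_{ij}=x_{i,j}-x_{i,j-1},\qquad \varepsilon_{ij}=y_{i,j}-y_{i-1,j}.$$

*If δᵢⱼεᵢⱼ ≤ 0 at every junction, then the cells, together with one |δᵢⱼ| × |εᵢⱼ| rectangle for each junction, partition [x⁻, x⁺) × [y⁻, y⁺).*

**Proof.** Let $u_{i,j}$ and $v_{i,j}$ be the indicator functions of $x\ge x_{i,j}$ and $y\ge y_{i,j}$. The indicator of $C_{ij}$ is $(u_{i,j}-u_{i+1,j})(v_{i,j}-v_{i,j+1})$, which expands into one term for each corner of the cell.

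Sum over all cells. The terms on the border of the array cancel in pairs, except for four that give the indicator of the large rectangle. The four terms at junction (i, j) give

$$(u_{i,j}-u_{i,j-1})(v_{i,j}-v_{i-1,j}).$$

By the sign condition, this is minus the indicator of a |δᵢⱼ| × |εᵢⱼ| rectangle. The indicators of the cells and of these rectangles therefore add up to the indicator of the large rectangle. □

## 5. An optimal placement

The interior of the placement consists of V-blocks of size about λ × λ, separated by H-blocks. There is one unit hole for each point of a k × k array.

**Theorem 1.** *The optimal value of 𝒫(k, b) is AB. Every optimal placement has waste of area k².*

**Proof.** By (2), it suffices to fill the pallet except for k² unit squares. We do this in four stages.

*Labels.* For an integer n, let

$$f(n)=a\lfloor n/2\rfloor+(n \bmod 2)=b\lfloor n/2\rfloor+n,$$

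$$g(n)=b\lfloor n/2\rfloor-(n \bmod 2)=a\lfloor n/2\rfloor-n.$$

A *label* is a pair of integers (p, t), and its *parity* is that of p + t. It determines two coordinates,

$$x(p,t)=f(pb+t),\qquad y(p,t)=g(pa+t).$$

The difference of two labels is a *step*. An *H-step* is either (1, −1) or a pair of non-negative integers with even sum. The *V-step* is (1, 0). Since a and b are odd, the formulas for f and g give the following properties.

- **(L1)** An H-step increases x by a non-negative multiple of a, and y by a non-negative multiple of b.
- **(L2)** The V-step increases x by a positive multiple of b, and y by a positive multiple of a. The step (2, 0) increases both by ab.
- **(L3)** From an even label, the step (0, 1) increases x by 1 and decreases y by 1.
- **(L4)** A step (p, t) with p ≥ 1 and t ≥ 0 increases both x and y by non-negative integer combinations of a and b. Indeed, it is an H-step, or the V-step followed by an H-step.

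A rectangle whose two sides come from H-steps is thus an H-block, and one whose two sides come from V-steps is a V-block. A rectangle with one side ab and the other side as in (L4) is filled by one H-block and one V-block.

Let ω⁻ = (−1, 0), which is odd, and ω⁺ = (k+2, k²), which is even. Then x(ω⁺) − x(ω⁻) = X and y(ω⁺) − y(ω⁻) = Y. We take the pallet to be [x(ω⁻), x(ω⁺)) × [y(ω⁻), y(ω⁺)).

*The array.* For 0 ≤ I, J ≤ k, define

$$t(I,J)=\begin{cases}\lceil J/2\rceil, & I=0,\\ Ik+k/2-J, & I \text{ odd},\\ Ik-k/2+J, & I \text{ even},\ 0<I<k,\\ k^2-k/2+\lfloor J/2\rfloor, & I=k.\end{cases}$$

These values lie in [0, k²] and are nondecreasing in I. For J ≥ 1,

$$t(I,J)-t(I,J-1)=\begin{cases}0, & I=0 \text{ and } J \text{ even, or } I=k \text{ and } J \text{ odd},\\ (-1)^I, & \text{otherwise.}\end{cases} \tag{4}$$

Define the labels ℓ(I, J) = (I, t(I, J)) and r(I, J) = (I+1, t(I, J)), with two exceptions. The first entry of r(0, J) is chosen from {0, 1}, and the first entry of ℓ(k, J) from {k, k+1}, so that

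$$r(I-1,J)\text{ and }\ell(I,J)\text{ have the parity of }I+J+1,\qquad 1\le I\le k. \tag{5}$$

For the other labels (5) is automatic, because k/2 is odd and so t(I, J) ≡ J + 1 (mod 2) for 0 < I < k. It follows that the step from r(I−1, J) to ℓ(I, J) is an H-step.

For 1 ≤ I ≤ k we also have

$$r(I-1,0)=\ell(I,0)\ \text{ if } I \text{ is even},\qquad r(I-1,k)=\ell(I,k)\ \text{ if } I \text{ is odd}. \tag{6}$$

In each case the two labels have equal second entries, equal parity, and first entries that differ by at most one. Finally, (5) gives

$$\ell(0,0)=r(0,0)=(0,0),\qquad \ell(k,k)=r(k,k)=(k+1,k^2). \tag{7}$$

We now form lists $\Lambda_0,\dots,\Lambda_{2k}$, each with entries numbered 0, …, 2k+1. Entry 0 is ω⁻ and entry 2k+1 is ω⁺. For 1 ≤ I ≤ k, entries 2I−1 and 2I form the I-th *pair* of the list.

- The I-th pair of $\Lambda_{2J}$ is r(I−1, J), ℓ(I, J).
- The I-th pair of $\Lambda_{2J-1}$ is copied from $\Lambda_{2J}$ if I is odd, and from $\Lambda_{2J-2}$ if I is even.

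By (5), all labels in the pairs of $\Lambda_{2J-1}$ have the parity of J.

In any list, the step within a pair is an H-step. The step from one pair to the next is the V-step in an even-numbered list, and is the H-step (1, ±1) in an odd-numbered list. The first and last steps are as in (L4). Hence x and y are nondecreasing along every list. We apply Lemma 1 with m = 2k and

$$x_{i,j}=x(\Lambda_j(i)),\qquad y_{i,j}=y(\Lambda_i(j)).$$

*The junctions.* Fix 1 ≤ I, J ≤ k, and consider the four junctions with i ∈ {2I−1, 2I} and j ∈ {2J−1, 2J}. By the copying rule, δᵢⱼ can be nonzero only for j = 2J−1 when I is odd, and only for j = 2J when I is even. Likewise, εᵢⱼ can be nonzero only for i = 2I−1 when J is odd, and only for i = 2I when J is even. So δᵢⱼεᵢⱼ = 0 at three of the four junctions.

At the fourth, δᵢⱼ is the change in x from r(I−1, J−1) to r(I−1, J) if J is odd, and from ℓ(I, J−1) to ℓ(I, J) if J is even. In both cases (4) shows that the second entry changes by $(-1)^{I+J}$. The parity changes by (5), so the first entry, which could change by at most one, does not change.

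The initial label has the parity of I + J. Property (L3) now gives $\delta_{ij}=(-1)^{I+J}$. The same argument with I and J exchanged, and y in place of x, gives $\varepsilon_{ij}=-(-1)^{I+J}$. By Lemma 1, the cells and k² unit squares partition the pallet.

*Filling the cells.* A cell $C_{ij}$ with 0 < i, j < 2k is a V-block if i and j are both even, and an H-block otherwise.

The border cell $C_{0,2J-1}$ is an H-block if J is odd, because ω⁻ is odd. It is empty if J is even, by (6). Similarly, $C_{2k,2J-1}$ is an H-block if J is even and is empty if J is odd. The same statements hold with the two indices exchanged.

Each remaining border cell $C_{2I,2J}$ contains the *core*

$$[x(\ell(I,J)),\,x(r(I,J)))\times[y(\ell(J,I)),\,y(r(J,I))),$$

which is a possibly empty V-block. Removing the cores leaves a *margin* between each core and each adjacent side of the pallet, and one rectangle at each corner of the pallet.

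The left margins are

$$[x(\omega^-),\,x(\ell(0,J)))\times[y(\ell(J,0)),\,y(r(J,0))),\qquad 0\le J\le k.$$

Margin 0 is empty by (7). For even J ≥ 2, margins J−1 and J have the same horizontal extent by (4), and they abut by (6). The vertical side of their union comes from the step (2, 0) and the horizontal side is as in (L4), so the union can be filled.

The right margins are

$$[x(r(k,J)),\,x(\omega^+))\times[y(\ell(J,k)),\,y(r(J,k))),\qquad 0\le J\le k.$$

Here margin k is empty, and for odd J margins J−1 and J combine in the same way. The bottom and top margins are handled by exchanging x and y.

By (7), both sides of the lower left and upper right corner rectangles come from the V-step. In the other two corners, one side runs from ω⁻ to ℓ(0, k) = (0, k/2), and the other from r(k, 0) = (k+1, k² − k/2) to ω⁺. Both steps equal (1, k/2), which is an H-step. All cells are now filled. □

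The smallest member of the family is 𝒫(2, 7) = (179, 176, 9, 7), with 500 boxes. Table 1 gives its array after moving the lower left corner of the pallet to the origin. The four holes have lower left corners (35, 35), (107, 70), (71, 105), and (143, 140).

**Table 1.** Dividers of the array for instance (179, 176, 9, 7)

| n | x-coordinates in row n | y-coordinates in column n |
|---|---|---|
| 0 | 0, 35, 80, 108, 108, 179 | 0, 36, 78, 105, 105, 176 |
| 1 | 0, 36, 72, 108, 108, 179 | 0, 35, 70, 105, 105, 176 |
| 2 | 0, 36, 72, 107, 143, 179 | 0, 35, 70, 106, 141, 176 |
| 3 | 0, 71, 71, 107, 143, 179 | 0, 71, 71, 106, 141, 176 |
| 4 | 0, 71, 71, 99, 144, 179 | 0, 71, 71, 98, 140, 176 |

## 6. Location of the waste

From here on the pallet is [0, X) × [0, Y), and we consider an arbitrary optimal placement for 𝒫(k, b) with integer coordinates. By Theorem 1, its waste consists of k² unit squares. We identify a unit square with its lower left corner.

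**Lemma 2.** *Every waste square (x, y) satisfies x ≡ −1 (mod a) and y ≡ 0 (mod b).*

**Proof.** Let c be a or b. For a set of unit squares, let M(ξ, η) count those congruent to (ξ, η) modulo c, where 0 ≤ ξ, η < c. Because k² < c, there is an x-residue ξ₀ and a y-residue η₀ that occur in no waste square. Consider

$$M(\xi,\eta)-M(\xi_0,\eta)-M(\xi,\eta_0)+M(\xi_0,\eta_0).$$

This expression vanishes for every box, since a box has a side of length c and its count is therefore independent of ξ or of η. So it takes the same value for the waste as for the whole pallet.

Put ρ = X mod c and τ = Y mod c, both nonzero by (1). Writing square brackets for indicators, the count for the waste is

$$M(\xi,\eta)=\big([\xi<\rho]-[\xi_0<\rho]\big)\big([\eta<\tau]-[\eta_0<\tau]\big).$$

Being non-negative, it is the indicator of either [0, ρ) × [0, τ) or [ρ, c) × [τ, c).

For c = a we have (ρ, τ) = (a−1, a−k²). The first set has more than k² elements, so the second applies and x ≡ −1 (mod a). For c = b we have (ρ, τ) = (k², 1). The second set has more than k² elements, so the first applies and y ≡ 0 (mod b). □

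## 7. A signed count of boxes

Let ‖n‖_c be the distance from n to the nearest multiple of c. Put α = (a−1)/2 and β = (b−1)/2, so that

$$\alpha b\equiv 1 \pmod a,\qquad \beta a\equiv -1\pmod b. \tag{8}$$

For integers x and y, define

$$F(x)=\|\alpha(x+1)\|_a,\qquad G(y)=\|\beta y\|_b .$$

For a rectangle [x, x′) × [y, y′), write ΔF = F(x′) − F(x) and ΔG = G(y′) − G(y). The *sign* of a box is σ = −ΔF·ΔG. An H-box has sign 0, because F has period a. By (8), a V-box has |ΔF| ≤ 1 and |ΔG| ≤ 1, so its sign is −1, 0, or 1.

We regard σ as a function on the pallet, constant on each box and zero on the waste. The *deficit* of a region Z is

$$D(Z)=\int_Z(1-\sigma).$$

It is non-negative and additive over disjoint regions.

**Theorem 2.** *In every optimal placement for 𝒫(k, b) with integer coordinates, the signs of the boxes add up to (k²+1)αβ, and the deficit of the pallet is less than (8k+17)λ².*

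**Proof.** The product ΔF·ΔG for a rectangle is the sum of the same product over its unit squares. By (1), it equals (0 − α)(β − 0) = −αβ for the pallet. By Lemma 2, it equals αβ for each waste square. Therefore

$$-\alpha\beta=k^2\alpha\beta-\sum_{\text{boxes}}\sigma ,$$

which is the first claim.

The deficit of the pallet is then XY − (k²+1)abαβ. Since k² + 1 < b and a + b − 1 < 2a,

$$(k^2+1)\,ab\,\alpha\beta=(k^2+1)\Big(1-\frac{a+b-1}{ab}\Big)\lambda^2>(k^2-1)\lambda^2 .$$

By (3), the deficit is less than ((k+4)² − k² + 1)λ² = (8k+17)λ². □

The pallet has area about k²λ². Thus V-boxes of sign +1 cover all but a fraction O(1/k) of it, in every optimal placement.

## 8. Bound based on cuts

We next show that the signs nearly cancel in a strip along any long cut. The *band* of a vertical cut {x₀} × [y₁, y₂) is the rectangle [x₀ − λ, x₀ + λ) × [y₁, y₂). The band of a horizontal cut is defined by exchanging the coordinates.

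**Lemma 3.** *Suppose a cut of length h lies on a line with integer coordinate and its band lies in the pallet. Then the deficit of the band is at least (λ − a)(h − λ − 3a).*

**Proof.** We may assume h > λ + 3a. First let the cut be {x₀} × [y₁, y₂). Choose φ ≡ α(x₀+1) (mod a) with −α ≤ φ ≤ α. Choose integers j₁, j₂ ≥ 0 so that [φ − j₁, φ + j₂] is [0, α] or [−α, 0]. On this interval ‖·‖_a has a constant slope s = ±1. Let

$$Z=[x_0-j_1b,\ x_0+j_2b)\times[y_1,y_2).$$

This rectangle has width αb < λ and lies in the band. Call a box *inner* if its vertical extent is contained in [y₁, y₂).

We claim that every inner V-box meeting Z has ΔF = s. Such a box lies on one side of the cut. Suppose it lies on the right, with left edge at x. One of its unit rows has y ≢ 0 (mod b), and this row contains no waste by Lemma 2. No box in this row crosses the cut, so x = x₀ + ia + jb for some integers i, j ≥ 0. Since the box meets Z, we have j < j₂. By (8),

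$$\Delta F=\|\varphi+j+1\|_a-\|\varphi+j\|_a=s .$$

A box on the left has its right edge at x₀ − ia − jb with i ≥ 0 and 0 ≤ j < j₁. Then ΔF = ‖φ − j‖_a − ‖φ − j − 1‖_a = s, which proves the claim.

Now take a unit column of Z that meets w waste squares. At each end, discard the part covered by a box or waste square that extends beyond [y₁, y₂). The discarded parts contribute at most 2a to the integral of σ.

What remains is an interval covered by inner boxes and waste squares. Their values of ΔG telescope to a number of absolute value at most β. An H-box has ΔG = 0 and a waste square has ΔG = β, so the sum of ΔG over the V-boxes has absolute value at most β(1+w). By the claim, each of these V-boxes contributes −sa·ΔG to the integral. The integral of σ over the column is therefore at most aβ(1+w) + 2a.

Summing over the αb columns, and using k²β < αb, gives

$$\int_Z\sigma\le \alpha b\cdot a(\beta+2)+k^2a\beta\le \alpha b\cdot a(\beta+3).$$

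Hence

$$D(Z)\ge \alpha b\,\big(h-a(\beta+3)\big)=(\lambda-b/2)(h-\lambda-5a/2).$$

For a horizontal cut at height y₀, exchange the roles of F and G and take φ ≡ −βy₀ (mod b) with −β ≤ φ ≤ β. Every V-box has a unit column with x ≢ −1 (mod a), and that column contains no waste. As before, we obtain a rectangle Z of height βa on whose inner V-boxes ΔG is constant.

In a unit row of Z that meets w waste squares, the integral of σ is at most bα(1+w) + 2b, since only V-boxes have nonzero sign and they have horizontal side b. Using k²α < βa, we get

$$D(Z)\ge \beta a\,\big(h-b(\alpha+3)\big)=(\lambda-a/2)(h-\lambda-5b/2).$$

Both lower bounds are at least (λ − a)(h − λ − 3a). □

## 9. Instances with no optimal K-pattern

A K-pattern has long cuts in every large part of the pallet. When k is large compared with K, these cuts produce more deficit than Theorem 2 allows.

**Theorem 3.** *Let K ≥ 1 be an integer. Let k ≡ 2 (mod 4) with k ≥ 200(K+1), and let b ≥ k² + 3 be odd. Then no optimal placement for 𝒫(k, b) is a K-pattern.*

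**Proof.** Suppose some optimal placement is a K-pattern, with integer coordinates as in Section 1. By (3), the pallet contains 28² = 784 disjoint squares of side kλ/28. Let T be one of them, and let Q be the concentric square of side Rλ, where R = k/28 − 2 > 12. We bound D(T) from below.

*A piece that divides Q.* For a set S of boxes, let μ(S) be the area of Q that they cover. Let μ₀ be this area for the set of all boxes, so μ₀ ≥ R²λ² − k². A single box has μ ≤ ab < 2μ₀/3.

Follow the recursive division from the set of all boxes, always taking a part with the larger μ, and stop when μ is first at most 2μ₀/3. This gives a K-piece S with μ₀/3 < μ(S) ≤ 2μ₀/3. Let P be the corresponding union of at most K disjoint rectangles. Both Q ∩ P and Q ∖ P have area at least μ₀/3.

*Its boundary is long.* Call a horizontal or vertical line *mixed* if it meets both Q ∩ P and Q ∖ P. Let h₁ be the measure of the set of ordinates of mixed horizontal lines. Let h₂ be the measure of the set of abscissas of mixed vertical lines.

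If all horizontal lines through Q are mixed, or all vertical ones are, then max(h₁, h₂) = Rλ. Otherwise there are unmixed lines through Q in both directions. Any two of different directions cross in Q, so within Q the unmixed lines either all lie in P or all avoid P. One of Q ∩ P and Q ∖ P then consists only of points at which both lines are mixed, and so h₁h₂ ≥ μ₀/3. In either case, since k² < 0.001R²λ²,

$$\max(h_1,h_2)\ge\sqrt{\mu_0/3}\ge 0.577\,R\lambda .$$

Lemma 3 applies in both directions, so we may assume h₁ ≥ 0.577Rλ.

*Its boundary consists of few cuts.* Consider the points at which the indicator of P jumps in the horizontal direction. On each vertical line, they form the symmetric difference of the left edges and the right edges of the rectangles of P on that line. There are at most 2K such edges in all, so these points form at most 2K vertical segments with integer abscissas. Each segment is a cut, because the indicator of P is constant on each box.

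Every mixed horizontal line meets one of these segments in Q. Intersect the segments with Q, and then shorten or delete them so that their vertical extents become disjoint but keep the same union. We obtain at most 2K cuts of total length at least h₁. Their bands are disjoint and lie in T.

*The deficit.* We have a/λ = 2/b < 10⁻⁴ and K ≤ k/200 − 1. Lemma 3 gives

$$\begin{aligned}D(T)&\ge(\lambda-a)\big(0.577R\lambda-2K(\lambda+3a)\big)\\&\ge 0.99\,(0.577R-2.02K)\,\lambda^2\\&\ge 0.99\,(0.0105k+0.86)\,\lambda^2 .\end{aligned}$$

Summing over the 784 squares, the deficit of the pallet exceeds (8.1k + 600)λ². This contradicts Theorem 2. □

**Corollary 1.** *The conjecture of Lins et al. (2003) is false. In particular, the L-approach does not find an optimal placement for the instance*

$$X=39{,}795{,}885{,}851{,}879,\qquad Y=39{,}795{,}885{,}489{,}476,$$

$$a=362{,}409,\qquad b=362{,}407,$$

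*whose optimal value is 109,809,320 × 109,809,925.*

**Proof.** This instance is 𝒫(602, 362407). Apply Theorem 1, and Theorem 3 with K = 2. □

By Section 2, the same instance defeats every method restricted to 1st-order patterns. The HONG heuristics fail on 𝒫(k, b) for all k ≥ 1802, even when applied recursively without limit.

**Corollary 2.** *Let k ≡ 2 (mod 4), and let N be the optimal value of 𝒫(k, k²+3). If some optimal placement for this instance is a K-pattern, then K > N^(1/6)/160 − 2.*

**Proof.** By (2) and (3), N < (k+4)²ab/4 < (k+4)⁶/4, so k > (4N)^(1/6) − 4. Theorem 3 gives K > k/200 − 1, and 4^(1/6)/200 > 1/160. □

The instances in Corollary 2 are written with O(log k) bits. The complexity of the pieces they require is therefore exponential in the length of the input.

## 10. Conclusions

No bound on the complexity of the pieces makes recursive division in two an exact method for PLP. This settles the L-approach conjecture in the negative. It also shows that the sequence of five-block, eight-block, and higher-order heuristics never reaches an exact algorithm. In our instances the waste is forced into k² unit squares, each of which requires V-boxes of total area about λ². The pallet barely has room for these boxes, and long cuts use up that room.

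Several questions remain open. Our counterexamples are far larger than practical instances, and we have not tried to minimize them, so the size of the smallest failure of the L-approach is unknown. We prove a loss of at least one box, and do not know whether the loss of the best K-pattern can be arbitrarily large for fixed K. Finally, the placements of Theorem 1 have short arithmetic descriptions, so our results do not decide whether PLP is in NP or in P.
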